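# Maximum Entropy Exploration at High Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** EigenVector-based Exploration (EVE) obtains a policy of maximal steady-state entropy from the dominant eigenvectors of a tilted matrix, whose reward is itself defined by those eigenvectors. It was derived for deterministic dynamics and inverse temperatures $\beta\ge1$. We ask what the same equations deliver in a stochastic environment when the temperature is raised. We show that posterior policy iteration with $\beta\to0$ converges to the exact maximum entropy policy in every finite communicating environment, with no correction to the dynamics. We then determine how much heating is needed. With $S$ states and diameter $D$, the worst-case critical value is $\beta\approx1/(SD)$, up to logarithmic factors. Below this value the policy is nearly optimal. Just above it, the effective number of state-action pairs visited can fall by a factor of order $\min\{S,D\}$, although the eigenvalue still reports nearly the optimal entropy. At every temperature, the attained entropy $H$ and the optimum $H^*$ satisfy $e^{-H}\le e^{-H^*}+40\beta(DH^*)^2$. This bound involves neither the number of states nor a mixing time, and above the critical value it is sharp up to logarithmic factors.

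## 1 Introduction

An agent without an external reward can explore by maximizing the entropy of its long-run visitation distribution (Hazan et al., 2019). That distribution changes whenever the policy does, so it usually has to be estimated again after each update. Adamczyk, Kamoski and Kulkarni (2026) avoid this step. Their algorithm, EVE, writes the distribution as the product $uv$ of the eigenvectors of a tilted matrix, sets the reward to $-\log uv$, and solves for the eigenvectors and the reward together.

The construction is exact for deterministic dynamics. Otherwise the tilted matrix describes an agent that can influence its own luck (Levine, 2018), and $uv$ is no longer the distribution that the policy visits. The remedy suggested for EVE is a further loop that biases the dynamics and rewards (Arriojas et al., 2023b). However, the equations already contain a parameter that sets the price of luck: the inverse temperature $\beta$. EVE takes $\beta\ge1$ and associates the un-regularized problem with $\beta\to\infty$. We consider the opposite direction: *At what temperature can the self-consistent eigenvectors be trusted in a stochastic environment, and how much does the agent explore when they cannot?*

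For a fixed reward, it is classical that optimism disappears as $\beta\to0$. Entropy is harder to control because it is nonlinear in the visitation distribution. A small error in each transition can accumulate across the environment and confine the agent to a region that $uv$ considers unremarkable.

We find two separate scales, each stated here up to logarithmic factors. The value reported by the eigenvalue is accurate once $\beta\ll1/D$. The policy is accurate once $\beta\ll1/(SD)$, and in the worst case no sooner. Between these scales, the number of pairs that the agent is guaranteed to cover is governed by $1/(\beta D^2)$.

We first recall the eigenvector equations. We then give an update for $\beta<1$, identify the limit of posterior policy iteration, and state matching upper and lower bounds on its entropy. A solvable example, related work and a discussion follow. Proofs are in Appendix A.

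## 2 Background

Consider $S\ge2$ states, $A\ge2$ actions and dynamics $p(s'|s,a)$, and write $L=\log(SA)$. We assume only that the diameter is at most $D<\infty$. This means that from any state, some policy reaches any other given state in at most $D$ expected steps. Every positive policy $\pi$ then has a unique stationary state-action distribution $d_{p,\pi}$. We write

$$H(\pi)=\mathbb H(d_{p,\pi})=-\sum_{s,a}d_{p,\pi}(s,a)\log d_{p,\pi}(s,a),$$

and call $e^{H(\pi)}$ the *coverage* of $\pi$. The largest entropy of any stationary state-action distribution is denoted $H^*\in[\log2,L]$. It is attained by a unique positive distribution $d^*$, with policy $\pi^*$.

For a positive prior $\pi_0$, let $P(s',a'|s,a)=p(s'|s,a)\pi_0(a'|s')$, viewed as a column-stochastic matrix. The tilted matrix of a reward $r$ is $\widetilde P(s',a'|s,a)=P(s',a'|s,a)e^{\beta r(s,a)}$ (Arriojas et al., 2023a). EVE requires its positive left and right eigenvectors, normalized by $\sum uv=1$, to satisfy $r=-\log uv$. With entrywise products and powers, this reads

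$$P^\top u=\lambda\,u^{1+\beta}v^\beta,\qquad P\big(u^{-\beta}v^{1-\beta}\big)=\lambda v.\tag{1}$$

The posterior policy is $\pi\propto\pi_0u$. *Posterior policy iteration* (PPI; Rawlik et al., 2012) makes the posterior the next prior. Below, $\pi_0,\pi_1,\dots$ are the PPI iterates from the uniform prior, with Equation (1) solved exactly in each round.

## 3 Results

We first describe what Equation (1) optimizes when $p$ is stochastic. A *flow* is a probability distribution $f$ on the triples $(s,a,s')$ with $p(s'|s,a)>0$, under which $s$ and $s'$ have the same law. We factor it as

$$f(s,a,s')=\mu(s)\,\pi(a|s)\,q(s'|s,a),\qquad d(s,a)=\mu(s)\pi(a|s).$$

Thus $d$ is stationary for $\pi$ under substitute dynamics $q$. Define

$$\boxed{\,G_\beta(f)=\mathbb H(d)-\beta^{-1}\,\mathbb E_f\log\frac qp\,}\tag{2}$$

Lemma 1 shows that the solution of Equation (1) maximizes $G_\beta(f)-\beta^{-1}\mathbb E_f\log(\pi/\pi_0)$, with $d=uv$. It also shows that $G_\beta$ has a unique maximizer. We denote its policy, distribution and value by $\hat\pi_\beta$, $\hat d_\beta$ and $\theta_\beta$.

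The temperature therefore weights two penalties. The penalty on the policy is unwanted, and PPI removes it at any temperature. The penalty on the dynamics keeps $q$ close to $p$, so it should be made large. This calls for small $\beta$.

### 3.1 Self-Consistent Solution at High Temperature

The monotonicity argument for the original EVE update requires $\beta\ge1$. For $\beta<1$, monotonicity is recovered by keeping both eigenvectors and updating them simultaneously:

$$\boxed{\,(u,v)\leftarrow\Big(\big(v^{-\beta}\,P^\top u\big)^{\frac1{1+\beta}},\ \ P\big(u^{-\beta}v^{1-\beta}\big)\Big)\,}\tag{3}$$

Like EVE, this update uses only the successors and predecessors of each pair.

> **Theorem 1 (Convergence).**
>
> **(a)** For every positive prior and every $\beta>0$, Equation (1) has a solution, unique up to $(u,v)\mapsto(cu,v/c)$. For $\beta<1$, the iterates of (3) converge linearly from any positive start to a pair $(u,\lambda^{1/\beta}v)$, where $(u,v,\lambda)$ is such a solution.
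>
> **(b)** At any constant $\beta>0$, PPI converges to $\hat\pi_\beta$, with
> $$\mathbb E_{\hat d_\beta}\log(\hat\pi_\beta/\pi_t)\le(1+\beta)^{-t}\log A.$$
>
> **(c)** If $\pi_{t+1}$ is computed with $\beta_t=2/(t+3)$, then $\pi_t\to\pi^*$ and $H(\pi_t)\to H^*$, with
> $$\mathbb E_{d^*}\log(\pi^*/\pi_t)\le 6DL^2/(t+3).$$

For deterministic dynamics $q=p$ is forced, so $\hat\pi_\beta=\pi^*$. Part (b) then strengthens the monotone improvement proved by Adamczyk et al. (2026) to a linear rate independent of the environment. Part (c) gives the following procedure.

> **Algorithm 1: Heated EVE**
>
> **Require:** dynamics $p$, number of rounds $T$, schedule $\beta_t\in(0,1)$
>
> 1. Let $\pi_0$ be uniform and set $u=v=1$.
> 2. For $t=0,\dots,T-1$:
>    - Iterate (3) to convergence, with prior $\pi_t$ and $\beta=\beta_t$.
>    - Set $\pi_{t+1}(a|s)\propto\pi_t(a|s)u(s,a)$.
>
> **Output:** $\pi_T$

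### 3.2 The Entropy Actually Attained

We now run $\hat\pi_\beta$ under the true dynamics.

> **Theorem 2 (Coverage).** For every $\beta>0$,
> $$0\le\theta_\beta-H^*\le\beta DL^2,\tag{4}$$
> $$H^*-H(\hat\pi_\beta)\le\tfrac12(\beta SDL)^2+\beta DL^2,\tag{5}$$
> $$e^{-H(\hat\pi_\beta)}\le e^{-H^*}+40\,\beta\,(DH^*)^2.\tag{6}$$
> Moreover, let $\varepsilon\in(0,1]$ and $\beta=\min\{\sqrt\varepsilon/(2SDL),\ \varepsilon/(2DL^2)\}$. Then PPI attains $H(\pi_t)\ge H^*-\varepsilon$ after $O\big(\beta^{-1}(DL+\log\beta^{-1})\big)$ rounds.

Inequality (6) remains informative when the true distribution is far from $uv$, where perturbation bounds such as (5) say nothing. Its proof orders the states to which $uv$ gives substantial mass by their ratio of true to predicted visits. We show that consecutive ratios differ by a factor of at most $e^{O(\beta(DH^*)^2)}$. Hence one state can be heavily over-visited only if many others are too, and this forces the agent to spread out.

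### 3.3 The Critical Temperature

Both the product $SD$ in (5) and the square of $D$ in (6) are necessary.

> **Theorem 3 (Sharpness).** There is an absolute constant $C$ with the following property. Let $S$ be sufficiently large, $D\ge C\log^2S$ and $0<\beta\le1/(C\log^2S)$. Then some environment with two actions, at most $S$ states, diameter at most $D$ and $e^{H^*}\ge S/5$ satisfies the following.
>
> **(a)** If $CS^{-1}\log^4S\le\beta SD\le\log S$, then
> $$H^*-H(\hat\pi_\beta)\ge\frac{(\beta SD)^2}{C\log^2S}.$$
>
> **(b)** If $\beta SD\ge C\log^2S$, then
> $$e^{H(\hat\pi_\beta)}\le C\max\Big\{1,\ \frac{\log^2S}{\beta D^2}\Big\}.$$

The worst case thus changes abruptly. With two actions and $\beta SD=o(1/\log S)$, the agent attains a $1-o(1)$ fraction of the optimal coverage in every environment. At $\beta SD=C\log^2S$, the fraction can be $O(1/\min\{S,D\})$. The eigenvalue gives no warning of this failure: by (4), its estimate of $H^*$ is then still accurate to $O(S^{-1}\log^4S)$.

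## 4 A Solvable Example

Consider a corridor with states $1,\dots,n$. The action "left" always succeeds. The action "right" succeeds with probability $1/2$ and otherwise leaves the agent in place. Moves off either end also leave it in place. Choosing "right" with probability $2/3$ makes the state distribution uniform, so $H^*\ge\log n$.

We solve the optimality condition, Equation (9) below, with $\phi(i)=i\Delta$. The two moves off the ends have unnormalized weight $1$. The other left actions have weight $e^{-\Delta}$. The other right actions have weight and substitute success probability

$$m=\Big(\frac{1+e^{\beta\Delta}}2\Big)^{1/\beta},\qquad q=\frac1{1+e^{-\beta\Delta}}.$$

The flow balances when $e^\Delta mq=1$. The left side increases with $\Delta\ge0$, equals $1/2$ at zero, and is at most $e^{(2+\beta)\Delta}/2$. The root therefore lies in $[\log2/(2+\beta),\log2]$. All weights lie in $[1/2,2]$, so $uv$ predicts coverage of order $n$ at every temperature.

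Under the true dynamics, detailed balance multiplies the predicted mass of state $i$ by a constant times $\rho^i$, where

$$\rho=\frac1{2q}=\frac{1+e^{-\beta\Delta}}2.$$

The true coverage is therefore $\Theta(\min\{n,1+1/\beta\})$. For every $\beta\ge1$ we have $\rho<0.9$, and the coverage stays bounded however long the corridor is. Heating to $\beta=1/n$ restores coverage of order $n$.

## 5 Related Work

The optimism of inference-based control is well known (Levine, 2018). For fixed rewards, Arriojas et al. (2023b) cancel it by biasing the model, and Lefebvre (2022) relates iterated posteriors to risk-seeking optimal control over a finite horizon. Equation (2) is the variational formula of Anantharam and Borkar (2017), which extends that of Donsker and Varadhan, with entropy in place of a linear reward.

The closest small-$\beta$ result we know is that of Bäuerle et al. (2024). For a fixed reward and under mixing assumptions, they show that some risk-neutral optimal policy stays optimal for all sufficiently small positive risk parameters. Section 4 shows that this fails for the self-consistent reward, whose policy is biased at every $\beta>0$. We know of no earlier bound on the resulting loss of entropy.

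At $\beta=1$, the EVE update is Tomlin's (2003) HOTS iteration for matrix balancing, applied to $P$. Fercoq (2012) proved its convergence by nonlinear Perron–Frobenius theory, and Theorem 1(a) uses the same method. Monotone forward–backward schemes also appear in mean field games (Guéant, 2012). Parts (b) and (c) use the three-point argument for Bregman proximal methods (Chen and Teboulle, 1993), with the conditional relative entropy of Neu et al. (2017).

Theorem 2 draws on the bound of a bias function by the diameter (Jaksch et al., 2010) and on entrywise perturbation of Markov chains (O'Cinneide, 1993). The proof of (6) combines Khas'minskii's (1959) moment argument with the chain observed on a subset, a standard device in metastability (Beltrán and Landim, 2010). Our main contributions are inequality (6) and the matching constructions of Theorem 3.

## 6 Discussion

The self-consistent equations of EVE suffice for stochastic environments. Once PPI takes responsibility for removing the prior, the temperature is free to enforce the dynamics, and the exact solution lies at $\beta\to0$. The required temperature is polynomial in the size and diameter of the environment, however slowly the exploring policy mixes. It is nevertheless about $S$ times higher than the temperature that guarantees an accurate eigenvalue, so a stable eigenvalue is not a sound reason to stop heating.

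### 6.1 Limitations and Future Work

Our round counts assume exact solutions of Equation (1). We give no polynomial bound on the number of inner updates and claim no speed advantage over solving the convex program directly. The upper and lower bounds differ by logarithmic factors, and the environments of Theorem 3 are chosen with knowledge of $\beta$. All results are analytical and assume a known model. It remains open whether a safe temperature for a particular environment can be recognized from $u$ and $v$ alone.

## A Proofs

For a function $g$ on states, write $pg(s,a)=\sum_{s'}p(s'|s,a)g(s')$. A flow is *positive* if it is positive wherever $p$ is. The uniform policy under $p$ gives one.

### A.1 The Variational Problem

Let $J(f)=G_\beta(f)-\beta^{-1}\mathbb E_f\log(\pi/\pi_0)$.

**Lemma 1.** *$J$ has a unique maximizer $f$. It is the only positive flow satisfying*

$$\log\frac{\pi q}{\pi_0p}=\beta\big(\phi(s')-\phi(s)-\theta-\log d(s,a)\big)\tag{7}$$

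*for some $\phi$ and $\theta$. For every flow $f'$,*

$$J(f')=\theta-\mathrm{KL}(d'\|d)-\beta^{-1}\mathbb E_{f'}\log\frac{\pi'q'}{\pi q}.\tag{8}$$

*Equation (1) has a solution, unique up to scaling, and it satisfies $uv=d$, $\pi\propto\pi_0u$ and $\lambda=e^{\beta\theta}$.*

*Likewise, $G_\beta$ has a unique maximizer. It is the only positive flow satisfying*

$$q=p\;m(s,a)^{-\beta}\,e^{\beta(\phi(s')-\phi(s))},\qquad m=e^\theta d,\tag{9}$$

*for some $\phi$ and $\theta$, and then $\theta=\theta_\beta$.*

*Proof.* $J$ is the sum of $\mathbb H(d)$, a positive multiple of the conditional entropy $\mathbb H(a,s'|s)$, and a linear function. Each term is continuous and concave on the polytope of flows.

Move from a maximizer toward a positive flow. By concavity, no term has initial slope $-\infty$. If $d$ has a zero, the first term has slope $+\infty$. If $d>0$ but $f$ has a zero, the second does. Hence the maximizer is positive, and (7) is its Lagrange condition.

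Conversely, averaging (7) over any flow $f'$ cancels $\phi$ and gives (8). The subtracted terms in (8) are nonnegative and both vanish only at $f'=f$. This proves uniqueness. The same argument with $\mathbb H(s'|s,a)$ handles $G_\beta$.

Now set $u=e^{\beta\phi}\pi/\pi_0$, $v=d/u$ and $\lambda=e^{\beta\theta}$. Then (7) becomes

$$q(s'|s,a)\,\pi(a'|s')=\frac{u(s',a')\,P(s',a'|s,a)\,d(s,a)^{-\beta}}{\lambda\,u(s,a)}.$$

The first equation in (1) says that this kernel is stochastic. The second says that $uv$ is stationary for it. Conversely, a solution of (1) defines through this kernel a positive flow satisfying (7), with $e^{\beta\phi}=\sum_a\pi_0u$. So $uv$ is unique. The irreducible tilted matrix is then fixed, and the Perron–Frobenius theorem determines $u$ and $v$ up to scaling. ∎

The same positivity and Lagrange argument, applied to $\mathbb H$ on the true stationary distributions, gives

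$$x^*:=-\log d^*=H^*+\phi^*-p\phi^*\tag{10}$$

for some function $\phi^*$.

### A.2 Basic Estimates

From now on, $f,\mu,\pi,q,d,m,\phi,\theta$ refer to the maximizer of $G_\beta$. Put $x=-\log d\ge0$ and $B=D\theta$. Taking $q=p$ in (2) shows $\theta\ge H^*$, and clearly $\theta\le L$.

Summing (9) over $s'$ and applying Jensen's inequality gives

$$\phi+\log m=\beta^{-1}\log pe^{\beta\phi},\qquad 0\le x\le\theta+\phi-p\phi.\tag{11}$$

Under any action, $\phi$ therefore increases by at most $\theta$ in expectation. Travelling from its minimizer to its maximizer shows that its range is at most $B$. The same argument applies to (10). After adding constants, we have

$$0\le\phi\le B,\qquad|\log m|\le B,\qquad|\log(q/p)|\le\beta B,\qquad0\le\phi^*\le DH^*.\tag{12}$$

**Lemma 2.** *We have $\theta-H^*\le\beta D\theta H^*$. Every state-action distribution $\nu$ that is stationary under $p$ satisfies*

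$$\theta-\beta B\theta\le\mathbb H(\nu)+\mathrm{KL}(\nu\|d)\le\theta.\tag{13}$$

*Proof.* The first claim is trivial if $\beta DH^*\ge1$. Otherwise let $b=\beta/(1-\beta DH^*)$ and $y=1+b\phi^*$, so that $1\le y\le b/\beta$. Stationarity of $f$, the inequality $\log t\le t-1$ and (10) give

$$-\mathbb E_f\log\frac qp=\mathbb E_f\log\frac{p(s'|s,a)\,y(s')}{q(s'|s,a)\,y(s)}\le b\,\mathbb E_d\frac{H^*-x^*}{y}\le bH^*-\beta\,\mathbb E_dx^*.$$

Since $\mathbb H(d)\le\mathbb E_dx^*$, we obtain $\beta\theta\le bH^*$, which is the claim.

The middle expression in (13) equals $\mathbb E_\nu x$, so the upper bound follows from (11). For the lower bound, (11) gives $pe^{\beta\phi}=m^\beta e^{\beta\phi}$. Stationarity of $\nu$ then implies

$$0=\mathbb E_\nu\big[e^{\beta\phi}(m^\beta-1)\big]\ge\beta\,\mathbb E_\nu\big[e^{\beta\phi}(\theta-x)\big].$$

As $x\ge0$ and $1\le e^{\beta\phi}\le e^{\beta B}$, it follows that $\mathbb E_\nu x\ge e^{-\beta B}\theta\ge\theta-\beta B\theta$. ∎

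### A.3 Proof of Theorem 1

**The inner update.** Existence and uniqueness are in Lemma 1, and $(u,\lambda^{1/\beta}v)$ is a fixed point of (3). Use the coordinates $z=(\log u,-\log v)$, and call this fixed point $z^*$. For $0<\beta<1$, the Jacobian of the update is row-stochastic, with a pattern independent of $z$.

If pair $j$ can follow pair $i$, then $u_i$ depends on $u_j$ and $v_i$, while $v_j$ depends on $u_i$ and $v_i$. This pattern is strongly connected. For successive pairs $i,j,k$, it contains the closed walks $(u_i,u_j,v_j,u_i)$ and $(u_i,u_j,u_k,v_k,v_j,u_i)$. Their lengths are three and five, so the pattern is primitive.

Each update multiplies $z-z^*$ by the average Jacobian along the segment from $z^*$ to $z$. The intervals $[\min(z-z^*),\max(z-z^*)]$ are thus nested. The orbit is bounded, so the nonzero entries of these matrices are bounded below. A product of a fixed number of them is then uniformly positive, and the intervals shrink geometrically. Hence $z$ converges linearly to $z^*$ plus a constant, which is the stated rescaling.

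**Constant temperature.** Let $c_t=\mathbb E_{\hat d_\beta}\log(\hat\pi_\beta/\pi_t)$. Apply (8) with prior $\pi_t$, taking $f'$ to be the maximizer of $G_\beta$. We have $\max J\le\theta_\beta$. By the chain rule, both relative entropies in (8) are at least $c_{t+1}$. Therefore

$$\theta_\beta-c_t/\beta\le\theta_\beta-c_{t+1}-c_{t+1}/\beta.$$

So $(1+\beta)c_{t+1}\le c_t$, and $c_0\le\log A$.

**Heating.** Now let $c_t=\mathbb E_{d^*}\log(\pi^*/\pi_t)$ and take $f'=d^*p$. By Lemma 2, $\max J\le H^*+\beta_tDL^2$. The same step gives

$$(1+\beta_t)c_{t+1}\le c_t+\beta_t^2DL^2.$$

Put $K=6DL^2$, so that $c_0\le K/3$. If $c_t\le K/(t+3)$, then

$$(t+5)c_{t+1}\le K+\frac{4DL^2}{t+3}\le K\,\frac{t+5}{t+4}.$$

This completes the induction. Since $d^*>0$, we get $\pi_t\to\pi^*$, and $H$ is continuous at positive policies. ∎

### A.4 Proof of Theorem 2

Inequality (4) follows from Lemma 2. Let $\nu=d_{p,\pi}$, and define $w$ by $\nu(s,a)=w(s)d(s,a)$.

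**Inequality (5).** The Markov chain tree theorem states that, in an irreducible chain, the stationary probability of $s$ is proportional to the total weight of the spanning trees directed toward $s$. The weight of a tree is the product of its $S-1$ transition probabilities.

By (12), the state kernels of $(p,\pi)$ and $(q,\pi)$ agree entrywise within a factor $e^{\pm\beta B}$. Hence $\log w$ has range $r\le2(S-1)\beta B$. Writing $\mathrm{Var}_t$ for the variance under the law proportional to $w^td$, we have

$$\mathrm{KL}(\nu\|d)=\int_0^1t\,\mathrm{Var}_t(\log w)\,dt\le r^2/8.$$

Together with (13) and $\theta\ge H^*$, this proves (5).

**Finitely many rounds.** By (12), $d\ge e^{-2DL}$. Pinsker's inequality and Theorem 1(b) give

$$|\pi_t/\pi-1|\le e^{2DL}\sqrt{(1+\beta)^{-t}\log A}.$$

After the stated number of rounds, $|\log(\pi_t/\pi)|\le\beta DL$. The tree theorem then bounds the range of $\log(d_{p,\pi_t}/d)$ by $4\beta SDL$. As above, the loss is at most $2(\beta SDL)^2+\beta DL^2\le\varepsilon$.

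**Inequality (6): setup.** We may assume $\beta(DH^*)^2\le1/40$, since otherwise the claim is trivial. As $DH^*\ge\log2$, Lemma 2 gives

$$\eta:=\beta B^2\le1.08\,\beta(DH^*)^2\le0.027,\qquad2\beta B\le1.$$

Call $s$ *heavy* if $\mu(s)\ge e^{-\theta}$. Let $W$ consist of the heavy states and one minimizer of $w$. List its elements as $z_1,\dots,z_M$ in order of decreasing $w$, with that minimizer last. Then $z_1,\dots,z_{M-1}$ are heavy and $w(z_M)\le1$. Outside $W$, the function $\ell=-\log m$ is positive for every action.

Let $\mathbb P$ and $\mathbb Q$ be the path laws of $\pi$ under $p$ and $q$. Let $\tau$ be the first positive time in $W$, and put $R_n=\sum_{1\le j<n}\ell(s_j,a_j)$. For a path of length $1\le n\le\tau$ we have $R_n\ge0$. Multiplying (9) along the path gives

$$\Big|\log\frac{d\mathbb Q}{d\mathbb P}-\beta R_n\Big|=\beta\,\big|\phi(s_n)-\phi(s_0)-\log m(s_0,a_0)\big|\le\beta B,\tag{14}$$

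because $\phi+\log m\in[0,B]$ by (11).

**Excursions have light tails.** By (11), $\ell\le\phi-p\phi$. Given the history through $(s_j,a_j)$ with $1\le j<\tau$, the $\mathbb P$-expectation of $\sum_{j\le i<\tau}\ell(s_i,a_i)$ is therefore at most $B$. Bound $R_\tau^k$ by $k!$ times the sum over weakly increasing $k$-tuples of times, and condition successively. This gives $\mathbb E_{\mathbb P}R_\tau^k\le k!B^k$. From every initial state, it follows that

$$\mathbb E_{\mathbb P}\,e^{R_\tau/(2B)}\le2.\tag{15}$$

**Crossings are not too rare.** Fix $i<M$. Let $U=\{z_1,\dots,z_i\}$ and $V=W\setminus U$, and define

$$\kappa=\sum_{s\in U}\mu(s)\,\mathbb P_s(s_\tau\in V),\qquad\kappa_q=\sum_{s\in U}\mu(s)\,\mathbb Q_s(s_\tau\in V).$$

Some deterministic policy reaches $V$ from $z_1$ in expected time at most $D$. By (11), it accumulates an expected total of $x$ at most $D\theta+B=2B$ on the way. By Markov's inequality, with probability at least $1/2$ it arrives within $4D$ steps and accumulates at most $8B$.

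Since $\pi(a|s)\ge e^{-x(s,a)}$, the policy $\pi$ reaches $V$ from $z_1$ within $4D$ steps with probability at least $e^{-8B}/2$. A union bound over the time of the last preceding visit to $U$ yields an $s\in U$ with $\mathbb P_s(s_\tau\in V)\ge e^{-8B}/(8D)$. This state is heavy. Using $B\ge D\log2$, we obtain

$$\log(2/\kappa)\le\theta+8B+\log(16D)\le14B.$$

**Consecutive ratios are close.** Apply (14), and then Jensen's inequality conditionally on a crossing. With (15), this gives

$$\kappa_q\le e^{\beta B}\kappa\,(2/\kappa)^{2\beta B}\le\kappa\,e^{\beta B+28\eta}.$$

For either chain observed only on $W$, the stationary flux from $U$ to $V$ equals the flux from $V$ to $U$. For the true chain, the first flux is at least $w(z_i)\kappa$. By (14) and the balance of the $q$-chain, the second is at most $w(z_{i+1})e^{\beta B}\kappa_q$. Therefore

$$\log\frac{w(z_i)}{w(z_{i+1})}\le2\beta B+28\eta\le31\eta.$$

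**Summation.** It follows that $w(z_i)-w(z_{i+1})\le31\eta\,w(z_i)$. Heavy states satisfy $w(s)\le e^\theta\nu(s)$, so summing over $i<M$ gives

$$w(z_1)\le1+31\eta e^\theta.$$

In either chain, the stationary mass of $s\notin W$ is the sum over $z\in W$ of the mass of $z$ times the expected number of visits to $s$ in an excursion from $z$. By (14), $w(s)\le e^{\beta B}w(z_1)$.

Finally, $\mathrm{KL}(\nu\|d)\le\log\max w$, and $\beta B\theta+\beta B\le2.5\eta$. From (13) and $e^{-H^*}\le1/2$,

$$e^{-\mathbb H(\nu)}\le e^{2.5\eta}\big(e^{-\theta}+31\eta\big)\le(1+3\eta)\big(e^{-H^*}+31\eta\big)\le e^{-H^*}+36\eta.$$

Since $36\cdot1.08<40$, this proves (6). ∎

### A.5 Proof of Theorem 3

The environment is a line of states called *homes*. Moving right requires a run of lucky transitions through a *lock*, whose success the substitute dynamics overestimate. A large *room* lies at the right end. A *gate* and a tree of shortcuts keep the diameter small, although $\hat\pi_\beta$ almost never travels through them. All implied constants below are absolute.

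**Prescribing the solution.** We choose a potential $\phi$ and a balanced, unnormalized flow $F$, with weights $m(s,a)=\sum_{s'}F(s,a,s')>0$. We then define

$$p(s'|s,a)=F(s,a,s')\,m(s,a)^{\beta-1}e^{\beta(\phi(s)-\phi(s'))}.\tag{16}$$

Suppose these probabilities sum to one and the diameter is finite. By Lemma 1, $F/\sum F$ then maximizes $G_\beta$, and $\hat\pi_\beta\propto m$.

We use two kinds of action. A *direct* action sends all its flow to states of potential $\phi(s)+\log m$. Its probabilities sum to one, and $p=q$.

A *sticky* action sends flow $y$ to potential $\phi(s)+\Gamma$ and the rest to potential $\phi(s)$. Its probabilities sum to one exactly when

$$y=m\,\frac{m^{-\beta}-1}{e^{-\beta\Gamma}-1}.$$

Suppose $20\le|\Gamma|\le1/\beta$ and $\log m$ lies between $0$ and $\Gamma$. The right side divided by $m\log m/\Gamma$ lies in $[1,2]$ if $\Gamma>0$, and in $[1/(e-1),1]$ if $\Gamma<0$. The intermediate value theorem gives two facts.

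- *Upward actions* ($\Gamma>0$). Every $y\in(0,1/\Gamma]$ is realized by some $m\in(1,2)$. The true probability of moving up is at least $y/6$.
- *Downward actions* ($\Gamma<0$). Every $y\in[e^{-|\Gamma|/2},1/(5|\Gamma|)]$ is realized by some $m\in[e^{-|\Gamma|/2},1/e]$. Then $1/(2|\Gamma|)\le y/m\le1/2$, and the true probability of moving down lies between $y/m$ and $ey/m$.

**The environment.** Let $N=2^h$ be large. Let $k$ be a power of two with $2\le k\le N/2$, and put $n=N/k$. Assume that $\Phi$ satisfies

$$\Phi\ge20(k+h),\qquad\beta(h+3)\Phi\le1.\tag{17}$$

Set $\delta=e^{-\Phi}$ and $\sigma=1/(4\Phi)$. Define $I_1=\sigma+\delta$ and $I_{j+1}=I_j/2+\delta$, so that $0\le I_j-2^{1-j}\sigma\le2\delta$. Any flow of a sticky action not assigned below is a self-loop.

- **Homes** $i=1,\dots,n$ have potential $0$. The first action is sticky, with a common weight $m_0\in(1,2)$. It sends $\sigma$ up to $(i,1)$, sends $I_k$ to home $i-1$ if $i>1$, and sends $1/2$ to room state $0$ if $i=n$. The second action is direct and sends $k\delta$ to a state $g$.
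- **Lock states** $(i,j)$, for $i\le n$ and $1\le j\le k$, have potential $\Phi$ and two identical sticky actions. For $j<k$, each action sends $I_j/4$ to $(i,j+1)$ and $I_j/4$ down to home $i$. For $j=k$, each sends $I_k/2$ down to home $\min\{i+1,n\}$.
- **The tree** is a complete binary tree whose leaves are the $N$ lock states. A node at height $r\ge1$ sends $2^{r-1}\delta$ to each child by a direct action.
- **The gate** has states $g$ and $g'$. One action of $g'$ is direct and sends $N\delta$ to the root. The direct actions force
$$\phi(g)=\log(k\delta),\qquad\phi(g')=\Phi-\sum_{r=0}^h\log(2^r\delta).$$
The difference $\Lambda=\phi(g')-\phi(g)$ lies in $[\Phi,(h+3)\Phi]$. The other action of $g'$ is sticky and sends $1/(5\Lambda)$ down to $g$. Both actions of $g$ are sticky, and each sends $\frac12(1/(5\Lambda)+N\delta)$ up to $g'$.
- **The room** is $\mathbb Z_N$, at potential $0$. Action $a\in\{0,1\}$ is direct and sends unit flow from $z$ to $2z+a$. The exception is the self-loop at $0$, half of whose flow is redirected to home $n$.

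By (17), all sticky flows lie in the permitted ranges. The flow is balanced at the lock states by the recursion for $I_j$, and at the tree, gate and room by construction. Lock $i$ returns $\sigma+k\delta-I_k$ to home $i$ from its first $k-1$ states. Home $i$ also receives $I_k$ from home $i+1$, or from $(n,k)$ if $i=n$. If $i>1$, it receives a further $I_k$ from lock $i-1$. So the homes are balanced too.

There are at most $4N$ states. Each home has weight at most $3$, and each lock has total weight at most $2\Phi\sum_jI_j\le2$. Hence $\sum F\le5N$.

The uniform distribution on the room's pairs other than $(0,0)$ is stationary under $p$. Thus $e^{H^*}\ge2N-1$.

**Diameter.** The agent moves from $g$ to $g'$ in at most $60\Lambda$ expected steps. From there it can steer to any tree or lock state. From a lock it reaches a home in at most $2\Phi$ expected steps, and from any home it can enter $g$. Room states are within $h$ steps of each other, and room state $0$ leads to home $n$ in two expected steps.

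Home $i>1$ is reached surely from $(i-1,k)$. Home $1$ is reached from $(1,1)$ with probability at least $1/2$. The room is entered from home $n$ with probability at least $1/4$. Repeating failed attempts bounds the diameter by $C_1h\Phi$, for an absolute constant $C_1\ge2$.

**The true distribution.** Write the unnormalized true stationary measure as $w(s)m(s,a)$. Let $w_i$ be the value at home $i$, scaled so that $\max_iw_i=1$, and let $\bar w$ be the mean of the $w_i$.

By (16), home $i$ sends true flow $w_im_0^\beta e^{-\beta\Phi}\sigma$ into its lock and $w_ik\delta$ into the gate. If $i>1$, it sends $w_im_0^\beta I_k$ to the left. The tree delivers $\bar w\delta$ to each lock state. On leaving $(i,j)$ with $j<k$, the agent advances with probability $\gamma=1/(1+e^{\beta\Phi})$, whereas under $q$ this probability is $1/2$.

For $i<n$, balance for the first $i$ homes together with their locks gives

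$$w_i\,m_0^\beta e^{-\beta\Phi}\sigma\gamma^{k-1}=w_{i+1}\,m_0^\beta\,2^{1-k}\sigma+O(N\delta).$$

Define $\xi$ by $e^{-\xi}=e^{-\beta\Phi}(2\gamma)^{k-1}$. Since $2\gamma\le e^{-\beta\Phi/2}$, we have $\xi\ge\beta k\Phi/2$. By (17), $2^kN\Phi\delta\le N^{-10}$. Thus $w_{i+1}=e^{-\xi}w_i+O(N^{-10})$, and the normalization yields

$$w_i=e^{-(i-1)\xi}+O(N^{-9}).\tag{18}$$

**Parameters.** Let $N$ be the largest power of two with $4N\le S$. Then $2N-1\ge S/5$. Put $D'=\min\{D,1/\beta\}$ and $\Phi=D'/(C_1h)$. The diameter is at most $D$, and the second condition in (17) holds. For large $C$ we also have $\Phi\ge80h$, so the first condition holds for both choices of $k$ below.

**Part (a).** Take $k=2$. Here $D'=D$, and $\beta N\Phi=\Theta(\beta SD/\log S)$ lies between $N^{-2}$ and a constant.

The first and second halves of the homes have equal mass under $d$, each at least $1/20$. By (18), the true mass of the second half divided by that of the first is $e^{-n\xi/2}+O(N^{-8})$. Since $n\xi/2\ge\beta N\Phi/4$, the total variation distance between $d$ and the true distribution is $\Omega(\beta N\Phi)$. Pinsker's inequality, (13) and (4) give

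$$H^*-H(\hat\pi_\beta)\ge\Omega\Big(\frac{(\beta SD)^2}{\log^2S}\Big)-\beta D\log^2(2S).$$

When $\beta SD\ge CS^{-1}\log^4S$ and $C$ is large, the last term is at most half of the first. This proves (a).

**Part (b).** Let $k$ be the largest power of two not exceeding $\min\{\Phi/40,N/2\}$. For large $C$ and $S$, we have $\beta N\Phi\ge8\log N$. Hence $(n-1)\xi\ge2\log N$ and $w_n=O(N^{-2})$. We bound the unnormalized true mass of each component.

- In the room, $p=q$ and the only inflow is $w_nm_0^\beta/2$. Thus $w=w_nm_0^\beta$ throughout, and the room has mass $O(1/N)$. The internal tree nodes have mass at most $hN\delta=O(1/N)$.
- The flow into the tree shows that $w(g')=\bar w\le1$. The inflow to $g$ is then $O(1/\Lambda)$, and its mean holding time is $O(\Lambda)$. So the gate has mass $O(1)$.
- Home $i$ has mass between $w_i$ and $3w_i$.
- State $(i,j)$ has inflow at most $2^{1-j}\sigma w_i+2\delta$ and mean holding time at most $2\Phi$. Its mass is at most $2^{-j}w_i+4\Phi\delta$.

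Let $X=1/(1-e^{-\xi})\le1+1/\xi$. By (18), the homes have total mass $\Omega(X)$. Condition on being in a home or lock, and label homes by $j=0$. The bounds above give $\mathbb E\,i=O(X)$ and $\mathbb E\,j=O(1)$.

A nonnegative integer variable with mean $M$ has entropy at most $1+\log(1+M)$. The conditional state entropy is therefore at most $\log X+O(1)$. The room and tree contribute $O(N^{-1}\log N)$. The gate, the action and the choice of component contribute $O(1)$. Consequently

$$e^{H(\hat\pi_\beta)}=O\Big(1+\frac1{\beta k\Phi}\Big).$$

If $k=N/2$, then $\beta k\Phi\ge1$. Otherwise $k>\Phi/80$, so $1/(\beta k\Phi)=O\big(\log^2S/(\beta D'^2)\big)$. This is the claimed bound when $D'=D$. When $D'=1/\beta$, it is $O(\beta\log^2S)=O(1)$. ∎
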